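# Demystifying Unbiased Gradients in MMD GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Bińkowski, Sutherland, Arbel and Gretton (2018): at almost every value of the network parameters, the minibatch gradient of an MMD GAN loss is unbiased. We compare the network with the finitely many smooth maps obtained by freezing each nonlinearity on one of its pieces. Differentiability can fail only where two of these maps have equal values and unequal derivatives. Such points are isolated along a coordinate line, so they form a null set. This observation replaces both the analytic zero sets of the original proof and the use of Rademacher's theorem in the usual alternative, and it needs no separate measurability theorem. The proof also weakens piecewise analytic to piecewise $C^1$, and it covers the nonsmooth energy distance kernel.

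## 1 Introduction

Generative adversarial networks (GANs) are trained by differentiating a loss computed on a minibatch. When that loss is an unbiased estimate of a population loss, one would like its gradient to be unbiased too, a property emphasized by Bellemare et al. (2017). This requires exchanging a derivative and an expectation. The textbook rule for doing so does not apply to ReLU networks, whose kinks in parameter space move with the input.

Bińkowski et al. (2018, Theorems 1 and 5) proved that the exchange is valid at almost every parameter, even for data without a density. One part of their proof combines a Lipschitz bound with dominated convergence, a technique long used in simulation (e.g. Krivulin, 1993, Theorem 4). The harder part shows that, at almost every parameter, the network is differentiable for almost every input. For this they control the boundaries of activation regions by two inductions over the computation graph. They also invoke results on the zeros of analytic functions and on the measurability of sets of non-differentiability (their Proposition 3 and Lemmas 4–7).

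The shortest alternative we know delegates the harder part to Rademacher's theorem, which says that Lipschitz functions are differentiable almost everywhere. Arjovsky et al. (2017, Theorem 3) argued this way for noise with a density. Bianchi et al. (2020, Lemma 1 and the proof of Theorem 1) treat arbitrary distributions, after proving that the set of differentiability is jointly measurable. The difficulty then lies inside Rademacher's theorem, whose standard proofs begin with Lebesgue's differentiation theorem in one dimension; see Nekvinda and Zajíček (1988) for a short one. Related work on nonsmooth networks relies on analyticity (Lee et al., 2020; Crăciun and Ghoshdastidar, 2025), on the rigidity of log-exp functions (Bolte and Pauwels, 2020), or on conservative calculus (Bolte et al., 2022).

We prove the harder part in two paragraphs (Lemma 2), using Tonelli's theorem and the countability of a set of isolated real numbers. Two ideas are borrowed. The first is to view a piecewise smooth map as a continuous selection of smooth ones, whose local behavior is governed by the active pieces (Scholtes, 2012); Bolte and Pauwels (2020) apply this view to networks. The second is that a derivative vanishes almost everywhere on a level set (Evans and Gariepy, 2015, Theorem 3.3). Berner et al. (2019) combine this with Rademacher's theorem to obtain a chain rule for ReLU networks.

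Our simplification is to apply the level set idea to *differences of the smooth pieces*, jointly in the parameter and the input. These differences are differentiable from the outset, so no differentiation theorem is needed. The exceptional set is defined by equalities and non-equalities between continuous functions, so it is visibly Borel.

Section 2 recalls the loss, and Section 3 states the theorem. Appendix A contains the whole proof, which uses none of the results cited above.

## 2 Losses and kernels

Let $k$ be a positive definite kernel on $\mathbb R^d$, and let $U,U'\sim\mathbb P$ and $V,V'\sim\mathbb Q$ be independent. The squared maximum mean discrepancy (MMD) is

$$
\mathrm{MMD}^2(\mathbb P,\mathbb Q)=\mathbb E\,k(U,U')+\mathbb E\,k(V,V')-2\,\mathbb E\,k(U,V). \tag{1}
$$

Its usual estimator from independent samples of sizes $m,n\ge2$ is (Gretton et al., 2012)

$$
\mathrm{MMD}_u^2(\mathbf U,\mathbf V)=\frac{\sum_{i\ne j}k(U_i,U_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(V_i,V_j)}{n(n-1)}-\frac{2\sum_{i,j}k(U_i,V_j)}{mn}. \tag{2}
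$$

An MMD GAN evaluates (2) on the features $U_i=h_\theta(X_i)$ and $V_j=h_\theta(G_\psi(Z_j))$. Here $h_\theta$ is the critic network, $G_\psi$ is the generator, the $X_i$ are data, and the $Z_j$ are noise.

Most kernels of interest are differentiable and satisfy, for some $\alpha\ge1$ and some constant $C$,

$$
\|\nabla k(u,v)\|\le C\,\bigl(1+\|(u,v)\|\bigr)^{\alpha-1}. \tag{3}
$$

The Gaussian and rational quadratic kernels do so with $\alpha=1$, and the linear kernel with $\alpha=2$. The distance kernels

$$
k_\beta(u,v)=\tfrac12\left(\|u-z_0\|^\beta+\|v-z_0\|^\beta-\|u-v\|^\beta\right) \tag{4}
$$

do so with $\alpha=\beta$ when $1<\beta\le2$. The kernel $k_1$, which gives the energy distance, is not everywhere differentiable, so we include it as a separate case.

## 3 Gradient unbiasedness

Throughout, $\mu$ is Lebesgue measure and derivatives are Fréchet derivatives.

**Theorem 1.** *Let $G_\psi$ and $h_\theta$ be feedforward networks as in Appendix A.1, with Lipschitz, piecewise $C^1$ nonlinearities (Assumptions C and D). Let $\alpha\ge1$, and let $X\sim\mathbb P$ and $Z\sim\mathbb Z$ be independent, with $\mathbb E\|X\|^\alpha$ and $\mathbb E\|Z\|^\alpha$ finite. Suppose that $k$ either is differentiable and satisfies (3), or is $k_1$.*

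*Then, at $\mu$-almost every $(\psi,\theta)$,*

$$
\mathbb E\bigl[\partial_{\psi,\theta}\,k(h_\theta(X),h_\theta(G_\psi(Z)))\bigr]=\partial_{\psi,\theta}\,\mathbb E\bigl[k(h_\theta(X),h_\theta(G_\psi(Z)))\bigr], \tag{5}
$$

*and, for all $m,n\ge2$ and independent samples $\mathbf X\sim\mathbb P^m$, $\mathbf Z\sim\mathbb Z^n$,*

$$
\mathbb E\bigl[\partial_{\psi,\theta}\,\mathrm{MMD}_u^2(h_\theta(\mathbf X),h_\theta(G_\psi(\mathbf Z)))\bigr]=\partial_{\psi,\theta}\,\mathrm{MMD}^2(h_\theta(\mathbb P),h_\theta(G_\psi(\mathbb Z))). \tag{6}
$$

*In particular, the derivatives on the right exist, and those on the left exist almost surely and are integrable.*

This contains Theorem 1 of Bińkowski et al. (2018), which takes $\alpha\in[1,2]$ and finite second moments. Their kernel condition (Assumption E) implies (3), and their analytic pieces are $C^1$. As in their result, no densities are assumed. We deduce Theorem 1 from a general exchange result, Theorem 2, which likewise contains their Theorem 5. These statements concern fixed critic parameters; the bias caused by learning the critic, which they also analyze, is a separate matter.

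All three proofs discussed in the introduction use a Lipschitz bound, the Fubini–Tonelli theorem and dominated convergence. The table shows what else each one needs.

| Proof | Why the bad set is null | Why it is measurable |
|---|---|---|
| Bińkowski et al. | two inductions on region boundaries, and zeros of analytic functions | the Zahorski–Piranian theorem |
| Via Rademacher | Rademacher's theorem | a lemma on sets of differentiability |
| Appendix A | simple zeros on a line are isolated | by its definition |

The Rademacher route does apply to arbitrary Lipschitz nonlinearities, which lie outside the original theorem and ours. That generality necessarily costs more: without Assumption D, Theorem 2 applied to the network $w\mapsto f(w)$ would be Rademacher's theorem itself.

On the other hand, our proof identifies the derivative. Suppose backpropagation differentiates, at each nonlinearity, any piece that gives the correct value at the current input. It then computes the derivative of an active branch in the sense of Appendix A.5. By Lemma 2, at almost every parameter this is almost surely the true derivative of the network, however ties between pieces are broken.

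## A Proof of gradient unbiasedness

Beyond elementary calculus, we use only Tonelli's theorem and the dominated convergence theorem.

### A.1 Networks

A *network* $H_w(x)$ has a parameter $w\in\mathbb R^p$, an input $x\in\mathbb R^q$, and finitely many ordered nodes. The first node outputs $x$, and the last outputs $H_w(x)$. Each node after the first receives a concatenation $u$ of earlier outputs, and is of one of two kinds.

- A *learned* node outputs $A(w)\begin{bmatrix}u\\1\end{bmatrix}$, where the matrix $A(w)$ depends linearly on $w$.
- A *fixed* node outputs $f(u)$, where $f$ does not depend on $w$.

The maps $A$ and $f$ vary from node to node. This is the model of Bińkowski et al. (2018, Appendix C.1), except that we also let nodes share parameters.

### A.2 Assumptions

Let $\alpha\ge1$, let $\xi$ be a random input with law $\nu$, and let $K$ be a real function on the output space.

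- **A** (Moment) $\mathbb E\|\xi\|^\alpha<\infty$.
- **B** (Loss) Either $K$ is differentiable with $\|\nabla K(u)\|\le C(1+\|u\|)^{\alpha-1}$, or $K$ is the Euclidean norm, in which case we set $C=1$.
- **C** (Lipschitz nodes) The map $f$ of each fixed node is Lipschitz.
- **D** (Smooth pieces) For each such $f$ there are finitely many $C^1$ maps $f^1,\dots,f^s$, defined on its whole input space, such that $f(u)\in\{f^1(u),\dots,f^s(u)\}$ for every $u$.

Each assumption follows from the one with the same letter in Bińkowski et al. (2018). In particular, their Assumption D makes $f$ agree with a globally analytic map on each of finitely many sets that cover its input space. We need no information about those sets.

### A.3 Main results

We first prove the general theorem from two lemmas, whose proofs follow in Appendices A.4 and A.5.

**Theorem 2.** *Under Assumptions A–D, let $F(w,x)=K(H_w(x))$. For $\mu$-almost every $w$, the derivative $\partial_wF(w,\xi)$ exists almost surely and is integrable, the function $\mathbb E F(\cdot,\xi)$ is differentiable at $w$, and*

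$$
\partial_w\,\mathbb E\,F(w,\xi)=\mathbb E\,\partial_wF(w,\xi).
$$

*Proof.* Fix a $w$ at which the conclusion of Lemma 2 holds. Then $F(\cdot,x)$ is differentiable at $w$ for $\nu$-almost every $x$. Indeed, if $K$ is differentiable at $H_w(x)$, this is the chain rule. Otherwise $K$ is the norm and $H_w(x)=0$. Lemma 2 then gives $\partial_wH_w(x)=0$, so $F(w+\delta,x)=o(\|\delta\|)$ and the derivative is zero. In either case call the derivative $J(x)$. It is measurable, since its entries are limits of difference quotients.

Take $r(x)$ from Lemma 1 with $R=\|w\|+1$, and put $M(x)=C(1+r(x))^\alpha$. By Assumption A, $M(\xi)$ is integrable. By Assumption B, $K$ is $C(1+r)^{\alpha-1}$-Lipschitz on the ball of radius $r$ about the origin. Lemma 1 therefore gives, for $\|\delta\|\le1$,

$$
|F(w+\delta,x)-K(0)|\le M(x),\qquad |F(w+\delta,x)-F(w,x)|\le M(x)\|\delta\|.
$$

Thus $\|J\|\le M$, all the expectations below are finite, and

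$$
\frac{\bigl|\mathbb EF(w+\delta,\xi)-\mathbb EF(w,\xi)-\mathbb E[J(\xi)]\,\delta\bigr|}{\|\delta\|}
\le
\mathbb E\,\frac{\bigl|F(w+\delta,\xi)-F(w,\xi)-J(\xi)\,\delta\bigr|}{\|\delta\|}.
$$

The integrand on the right is at most $2M(\xi)$, and it tends to zero almost surely along every sequence $\delta\to0$. Dominated convergence completes the proof. ∎

Taking $K(u)=u$ and $\alpha=1$ covers both terms of the Wasserstein GAN loss. For the MMD, we run the network on pairs of inputs, as Bińkowski et al. do.

*Proof of Theorem 1.* Put $w=(\psi,\theta)$ and $g_w=h_\theta\circ G_\psi$. The three maps

$$
(x,x')\mapsto\bigl(h_\theta(x),h_\theta(x')\bigr),\qquad
(z,z')\mapsto\bigl(g_w(z),g_w(z')\bigr),\qquad
(x,z)\mapsto\bigl(h_\theta(x),g_w(z)\bigr)
$$

are networks satisfying Assumptions C and D, because selecting and stacking coordinates are linear fixed nodes. Their input laws $\mathbb P\otimes\mathbb P$, $\mathbb Z\otimes\mathbb Z$ and $\mathbb P\otimes\mathbb Z$ satisfy Assumption A.

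If $k$ is differentiable, apply Theorem 2 to each network with $K=k$. If $k=k_1$, treat the three terms of (4) separately: append a fixed node computing $u-z_0$, $v-z_0$ or $u-v$, and let $K$ be the norm. In both cases, outside a finite union of null sets of parameters, the derivative passes through each of the three expectations in (1). The third of these identities is (5).

Each summand of (2), as a random function of $w$, has the law of the corresponding integrand in (1). The coefficients in the three sums total $1$, $1$ and $-2$. Hence (6) follows by linearity. ∎

### A.4 Growth of the network

The following estimate is a local form of Lemma 1 of Bińkowski et al. (2018).

**Lemma 1.** *Under Assumption C, for every $R>0$ there is a constant $c$ such that, with $r(x)=c(1+\|x\|)$,*

$$
\|H_w(x)\|\le r(x),\qquad \|H_w(x)-H_{w'}(x)\|\le r(x)\,\|w-w'\|
$$

*for all $x$ and all $\|w\|,\|w'\|\le R$.*

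*Proof.* We check that every operation in the network preserves these two bounds, up to the value of $c$. The input $x$ and the constant $1$ satisfy them with $c=1$, and concatenation adds the constants.

Suppose $u_w(x)$ satisfies them with constant $c$. If $f$ is $\ell$-Lipschitz, then $f(u_w)$ satisfies them with constant $\|f(0)\|+\ell c$. If $A$ is linear, choose $a$ with $\|A(w)\|\le a\|w\|$ in operator norm. Then $A(w)u_w$ satisfies them with constant $a(1+R)c$, because

$$
A(w)u_w-A(w')u_{w'}=A(w-w')\,u_w+A(w')\,(u_w-u_{w'}).\qquad∎
$$

### A.5 Crossings have zero measure

A *branch* is the map of $(w,x)$ computed by the network after each fixed node has been replaced by one of its pieces. Let $\mathcal B$ consist of all branches together with the zero map. This is a finite set of $C^1$ maps on $\mathbb R^p\times\mathbb R^q$.

Call $b\in\mathcal B$ *active* at $(w,x)$ if $b(w,x)=H_w(x)$. Some branch is active at every point: at each fixed node, choose a piece that agrees with $f$ on the input that node receives.

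**Lemma 2.** *Under Assumptions C and D, for $\mu$-almost every $w$ the following holds for $\nu$-almost every $x$. The derivative $\partial_wH_w(x)$ exists, and it equals $\partial_wb(w,x)$ for every $b\in\mathcal B$ active at $(w,x)$. In particular, it is zero if $H_w(x)=0$.*

*Proof.* Call $(w,x)$ a *crossing* if it belongs to one of the finitely many Borel sets

$$
T=\bigl\{(w,x):\ b(w,x)=\tilde b(w,x),\ \ \partial_{w_j}b(w,x)\ne\partial_{w_j}\tilde b(w,x)\bigr\},\qquad b,\tilde b\in\mathcal B,\quad 1\le j\le p.
$$

Consider one such set. Fix $x$ and all coordinates of $w$ except $t=w_j$, and write $g(t)$ for $b-\tilde b$ along this line. At a point $t_0$ of $T$ on the line, $g(t)=(t-t_0)\bigl(g'(t_0)+o(1)\bigr)$ with $g'(t_0)\ne0$, so $t_0$ is an isolated zero of $g$. Hence $T$ meets the line in a countable set. Tonelli's theorem, integrating over $w_j$ first, gives $(\mu\otimes\nu)(T)=0$. Integrating over $x$ first instead, we find that for $\mu$-almost every $w$, the point $(w,x)$ is not a crossing for $\nu$-almost every $x$.

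Now let $(w,x)$ be any point that is not a crossing. All maps active there have the same value $H_w(x)$, and hence the same derivative $D$ with respect to $w$. The network is continuous and $\mathcal B$ is finite, so the inactive maps remain inactive at $(w+\delta,x)$ for all small $\delta$. For each such $\delta$, therefore, $H_{w+\delta}(x)=b(w+\delta,x)$ for some $b$ active at $(w,x)$. It follows that

$$
\|H_{w+\delta}(x)-H_w(x)-D\delta\|
\le\max_{b\text{ active at }(w,x)}\|b(w+\delta,x)-b(w,x)-D\delta\|
=o(\|\delta\|).
$$

Thus $\partial_wH_w(x)=D$. If $H_w(x)=0$, then the zero map is active, and so $D=0$. ∎
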